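\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Regularized Jacobi iteration for non-quadratic convex costs: a sharp fourth-root law for the regularization coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the regularized Jacobi algorithm for convex programs in which $m$ agents have private constraint sets and share one objective function. For a quadratic objective, Deori, Margellos and Prandini proved convergence to a minimizer when the regularization coefficient exceeds the largest eigenvalue of the off block diagonal part of half the Hessian. We determine what becomes of this condition when the objective is not quadratic. If the same eigenvalue is at most $\kappa$ at every feasible point, then any coefficient above $14\,m^{1/4}\kappa$ gives convergence to a minimizer, with objective error $o(1/k)$, however large the diagonal blocks of the Hessian are. The order $m^{1/4}$ is optimal: we construct smooth convex problems on which the algorithm cycles for all coefficients below a constant multiple of $m^{1/4}\kappa$. If the negative eigenvalues are also bounded by $\kappa$ in modulus, the optimal order drops to $\log m$. An electric vehicle charging problem with a fairness term serves as an illustration.
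\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} coordination problems in energy and transportation networks involve agents that keep their constraints private but contribute to a single cost. The regularized Jacobi algorithm is one of the simplest decentralized methods for such problems. All agents respond simultaneously to the latest decisions of the others, and a quadratic penalty with coefficient $c$ discourages large moves. If $c$ is too small the agents overreact and may oscillate, while a large $c$ slows them down.

Oscillations come from the interaction between agents, since each agent treats its own variables exactly. One would therefore like a rule for choosing $c$ that involves only the strength of this interaction. A spectral rule of this kind is known for quadratic costs. Here we find its counterpart for non-quadratic convex costs, with the optimal dependence on the number $m$ of agents.

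\subsection{Related work}
Jacobi methods are treated in \cite{BT}, and regularized versions go back to \cite{Cohen,Patriksson}. The conditions available for $c$ fall into two groups.

The first group concerns quadratic costs $x^\top Qx+q^\top x$. Write $Q=Q_d+Q_z$, where $Q_d$ is the block diagonal part. The main theorem of Deori, Margellos and Prandini \cite[Theorem 1]{DMP} gives convergence to a minimizer when $c$ exceeds the largest eigenvalue $\lambda^{\max}_{Q_z}$ of $Q_z$. The theory of matrix splittings \cite{LT}, or of forward-backward iterations \cite{CW} in the metric $Q_d+cI$, relaxes this to $c>\frac12\lambda^{\max}_{Q_z-Q_d}$. These arguments need a constant Hessian.

The second group allows general costs, but uses the Lipschitz constant $L$ of the gradient. In \cite[Theorem 2]{DMP} the limit points are shown to be optimal for $c>\frac{m-1}{2m-1}\sqrt m\,L$, and the successive convex approximation analysis of \cite{SFSPP,SS} gives this for $c>L/4$. Banjac, Margellos and Goulart \cite{BMG} start from a sufficient decrease property and obtain convergence of the iterates, and linear rates, under further conditions on the cost. The usual tool for convergence of the iterates is the Kurdyka--{\L}ojasiewicz inequality \cite{ABS}, which smooth convex functions can violate \cite{BP}. The constant $L$ includes the curvature of the cost in each agent's own variables, so it can be arbitrarily large even when the agents barely interact.

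To our knowledge, it was not known whether the eigenvalue condition of \cite{DMP}, imposed at every feasible point, suffices for a non-quadratic cost. Bounding the off diagonal blocks one at a time loses a factor of order $m$.

\subsection{Contributions of this work and organization of the paper}
We prove the following.
\begin{enumerate}
\item Theorem 1 of \cite{DMP} extends to convex costs with an arbitrary twice continuously differentiable coupling term. The eigenvalue bound for the non-quadratic part is multiplied by $14\,m^{1/4}$, and no Lipschitz constant of the gradient appears, either in the condition or in the rate.
\item The order $m^{1/4}$ cannot be lowered. In particular, the literal extension of \cite[Theorem 1]{DMP} is false, and no factor independent of $m$ repairs it.
\item Under a two-sided eigenvalue bound, a factor of order $\log m$ is necessary and sufficient.
\end{enumerate}

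Several ingredients have precedents. Averaging over independent moves of the agents is the idea behind multilinear extensions \cite{Owen} and expected separable overapproximations \cite{RT}. Our Lyapunov function contains a variant of the regularized gap function \cite{Fukushima}. The logarithmic upper bound uses the dyadic splitting known from triangular truncation \cite{KP}. To pass from values to iterates we use an auxiliary length estimate in the spirit of the mean width method for self-contracted curves \cite{MP,DDDL,DDD}. We prove it in full, but do not count it among the contributions.

Section \ref{sec:form} describes the problem and the algorithm. Section \ref{sec:main} contains the convergence theorem and the matching lower bound. Section \ref{sec:two} treats two-sided bounds, Section \ref{sec:ev} discusses vehicle charging, and Section \ref{sec:conc} concludes. Two proofs are placed in the Appendix.

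\section{Decentralized problem formulation}\label{sec:form}
\subsection{Problem statement}
There are $m\ge2$ agents, and agent $i$ selects $x^i\in X^i\subseteq\R^{n_i}$. Let $n=\sum_in_i$, $x=(x^1,\dots,x^m)$ and $X=X^1\times\dots\times X^m$. The problem is
\begin{equation}
\mathcal P:\quad\min_{x\in X}\ f(x)=x^\top Qx+q^\top x+h(x)+\sum_{i=1}^mg^i(x^i).
\end{equation}

\begin{assumption}\label{as:cvx}
Each $X^i$ is a non-empty compact convex set, and each $g^i:X^i\to\R$ is convex and continuous. The matrix $Q$ is symmetric positive semidefinite. The function $h$ is convex on $X$ and twice continuously differentiable on a neighborhood of $X$.
\end{assumption}

We write $f^\star$ for the optimal value, $X^\star$ for the set of minimizers, and $D=\diam X$. For a symmetric $n\times n$ matrix $S$, let $S_d$ be its block diagonal part with respect to the agents, let $S_z=S-S_d$, and let $\lambda_S^{\max}$ be its largest eigenvalue. Norms are Euclidean for vectors and spectral for matrices. The analogue of $Q$ for the function $h$ is
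\[
R(x)=\tfrac12\nabla^2h(x).
\]

\begin{assumption}\label{as:cpl}
The number $\kappa\ge0$ satisfies $\lambda^{\max}_{R_z(x)}\le\kappa$ for all $x\in X$.
\end{assumption}

\begin{remark}[Scope]
By compactness, Assumption \ref{as:cpl} always holds for some $\kappa$. It restricts neither the diagonal blocks of $R(x)$ nor the terms $g^i$. One may always take $Q=0$. We display a quadratic part because it enters the bound on $c$ without a factor that grows with $m$.
\end{remark}

\subsection{Regularized Jacobi algorithm}
Fix $c>0$ and $x_0\in X$, and let $x^{-i}$ collect the decisions of the agents other than $i$. For $k=0,1,\dots$ the agents compute in parallel
\begin{equation}\label{eq:alg}
x^i_{k+1}=\arg\min_{z^i\in X^i}\big\{f(z^i,x_k^{-i})+c\|z^i-x_k^i\|^2\big\},\qquad i=1,\dots,m.
\end{equation}
This is Algorithm 1 of \cite{DMP}. Each local problem has exactly one solution. Every point of $X^\star$ is a fixed point of \eqref{eq:alg}, because there $z^i=x_k^i$ minimizes both terms.

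\section{Main convergence result}\label{sec:main}

\begin{thm}\label{th:main}
Let Assumptions \ref{as:cvx} and \ref{as:cpl} hold, and let $c>0$ satisfy
\begin{equation}\label{eq:cond}
c>\tfrac12\lambda^{\max}_{Q_z-Q_d}+14\,m^{1/4}\kappa .
\end{equation}
Then, for every $x_0\in X$, the iterates \eqref{eq:alg} converge to a minimizer of $\mathcal P$. Moreover, $f(x_k)-f^\star=o(1/k)$ and
\begin{equation}\label{eq:rate}
f(x_{k+1})-f^\star\le\frac{K(1+K/\gamma)^2D^2}{k},\qquad k\ge1,
\end{equation}
where $\gamma>0$ is the difference between the two sides of \eqref{eq:cond} and $K=2(c+\|Q_z\|+m\kappa)$.
\end{thm}

For a quadratic cost we can take $\kappa=0$. Since $Q_d\succeq0$ and $\lambda^{\max}_{Q_z}\ge0$, the theorem then contains \cite[Theorem 1]{DMP}, as well as its refinement by splitting methods. For $Q=0$ it applies to every twice continuously differentiable convex cost. Section \ref{sec:sharp} shows that \eqref{eq:cond} is optimal up to the value of the constant $14$.

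\subsection{Preliminary results}
Two consecutive iterates are opposite vertices of a box contained in $X$, which we identify with $[0,1]^m$. The local problems describe the cost only on the edges that meet these two vertices. Assumption \ref{as:cpl}, on the other hand, is most effective when many coordinates are free to move. We connect the two by averaging over random points of the cube.

Call $\phi:[0,1]^m\to\R$ \emph{$M$-coupled} if it is convex, it is the sum of a $C^2$ function and of continuous functions of one coordinate each, and there are $\mu_i\ge0$ with $\sum_i\mu_i=M$ such that
\begin{equation}\label{eq:coupled}
\sum_{i\ne j}v_iv_j\,\partial_{ij}\phi(z)\le\sum_i\mu_iv_i^2\qquad\text{for all }z\in[0,1]^m,\ v\in\R^m .
\end{equation}
The mixed derivatives are those of the $C^2$ part. Let $e_i$ be the coordinate vectors and $\one=\sum_ie_i$. The reflection $\check\phi(z)=\phi(\one-z)$ is $M$-coupled too. Define
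\[
u_\phi(t)=\sum_{i=1}^m\big(\phi(te_i)-\phi(0)\big),\qquad t\in[0,1].
\]
For $a,b\ge0$ with $a+b\le1$, let $Z_1,\dots,Z_m$ be independent, each equal to $1$ with probability $a$, uniform on $(0,1)$ with probability $b$, and equal to $0$ otherwise. Then
\[
\Psi_\phi(a,b)=\mathbb E\,\phi(Z)
\]
is a polynomial in $(a,b)$, and expanding it at the origin gives
\begin{equation}\label{eq:first}
\Psi_\phi(0,0)=\phi(0),\qquad\nabla\Psi_\phi(0,0)=\Big(u_\phi(1),\ \int_0^1u_\phi(t)\,dt\Big).
\end{equation}

\begin{lemma}\label{lm:avg}
Let $\phi$ be $M$-coupled, and let $\Psi''$ be the second derivative of $\Psi_\phi$ at $(a,b)$ along a vector $(\alpha,\beta)$ with $\alpha,\beta\ge0$. Then
\begin{align}
|\Psi''|&\le mM(\alpha+\beta/2)^2,\label{eq:crude}\\
\Psi''&\le M(\alpha+\beta)^2/b\qquad\text{if }b>0.\label{eq:fine}
\end{align}
\end{lemma}
\begin{proof}
Functions of one coordinate contribute affine terms to $\Psi_\phi$, so only the $C^2$ part matters. Let $\nu$ be the law of $Z_i$ and $\dot\nu$ its derivative along $(\alpha,\beta)$. For $\varphi\in C^1[0,1]$,
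\[
\int\varphi\,d\dot\nu=\alpha\big(\varphi(1)-\varphi(0)\big)+\beta\int_0^1\big(\varphi(t)-\varphi(0)\big)dt=\int_0^1\varphi'(t)J(t)\,dt,
\]
where $J(t)=\alpha+\beta(1-t)$. Since $\nu$ is affine in $(a,b)$, differentiating the product measure twice yields
\[
\Psi''=\sum_{i\ne j}\int J(z_i)J(z_j)\,\partial_{ij}\phi(z)\,dz_i\,dz_j\prod_{l\ne i,j}\nu(dz_l).
\]
Taking $v=e_i\pm e_j$ in \eqref{eq:coupled} gives $|\partial_{ij}\phi|\le(\mu_i+\mu_j)/2$. As $\int_0^1J=\alpha+\beta/2$, this proves \eqref{eq:crude}.

If $b>0$, set $v(t)=J(t)/b$ on $(0,1)$ and $v(0)=v(1)=0$. Then $J\,dt=v\,d\nu$, and \eqref{eq:coupled} gives
\[
\Psi''=\mathbb E\sum_{i\ne j}v(Z_i)v(Z_j)\,\partial_{ij}\phi(Z)\le M\int v^2d\nu=\frac Mb\int_0^1J^2dt .
\]
Since $0\le J\le\alpha+\beta$, this proves \eqref{eq:fine}.
\end{proof}

Near a vertex, convexity improves the lower bound that comes from \eqref{eq:crude}.

\begin{lemma}\label{lm:vertex}
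Let $\phi$ be $M$-coupled, with $u_\phi(t)\ge\ell t-\omega$ on $[0,1]$ for some $\ell,\omega\in\R$. For all $b\in[0,1]$ and $\theta\in(0,1]$,
\[
\Psi_\phi(0,b)-\phi(0)\ge\frac{b\ell}2-\frac{b\omega}\theta-\frac{mMb^2\theta}8 .
\]
\end{lemma}
\begin{proof}
Let $\phi_\theta(z)=(\phi(\theta z)-\phi(0))/\theta$. By convexity, $\phi-\phi(0)\ge\phi_\theta$. The function $\phi_\theta$ is $\theta M$-coupled, and $u_{\phi_\theta}(t)\ge\ell t-\omega/\theta$. Apply Taylor's formula to $\Psi_{\phi_\theta}(0,\cdot)$, using \eqref{eq:first} and \eqref{eq:crude}.
\end{proof}

The next estimate compares the two opposite vertices. The exponent $1/4$ arises from balancing a term $1/\eps$, due to \eqref{eq:fine}, against a term $m\eps^3$.

\begin{proposition}\label{pr:key}
There is $\eps\in[0,1/4]$, depending only on $m$, with the following property. Let $\phi$ be $M$-coupled, and let $\omega,\omega'\ge0$ and $\ell\in\R$ satisfy
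\begin{equation}\label{eq:hyp}
u_\phi(t)\ge u_\phi(1)=-\omega,\qquad u_{\check\phi}(t)\ge\ell t-\omega'\qquad\text{for all }t\in[0,1].
\end{equation}
Then, with $\rho=14\,m^{1/4}$,
\begin{equation}\label{eq:key}
\phi(\one)-\phi(0)+\frac{\eps\ell}2\le\frac{\omega'-\omega}4+(1-\eps)\rho M .
\end{equation}
\end{proposition}
\begin{proof}
Assume $\phi(0)=0$ and write $\Psi=\Psi_\phi$. If $m\le81$, take $\eps=0$. By \eqref{eq:first} and \eqref{eq:crude}, $\phi(\one)=\Psi(1,0)\le-\omega+mM/2$, which implies \eqref{eq:key} because $m/2\le\rho$.

For larger $m$, consider first any $\eps\in(0,1/4]$. For $t\in[\eps^3,1]$ define two points in the domain of $\Psi$,
\[
Y(t)=\big((1-\eps)t,\ \eps t^{8/9}\big),\qquad B(t)=Y(t)-tY'(t)=\big(0,\ \tfrac19\eps t^{8/9}\big),
\]
and let $G(t)=\Psi(Y(t))/t$. The vectors $Y(t)$ and $tY'(t)$ have non-negative entries. For each of them the sum of the entries is at most $t(1-\eps+\eps^{2/3})\le\frac{31}{27}t$, so the square of this sum is at most $\frac43t^2$.

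1) \emph{The initial value.} The convex function $u_\phi$ is non-positive at $0$ and $1$, hence on $[0,1]$. Taylor's formula at the origin, with \eqref{eq:first} and \eqref{eq:crude}, gives
\begin{equation}\label{eq:G0}
G(\eps^3)\le-(1-\eps)\omega+\tfrac23mM\eps^3 .
\end{equation}

2) \emph{The derivative.} By Taylor's formula on the segment from $Y=Y(t)$ to $B=B(t)$,
\[
t^2G'(t)=t\nabla\Psi(Y)^\top Y'-\Psi(Y)=-\Psi(B)+\int_0^1(1-r)\,\Psi''\big(Y+r(B-Y)\big)\,dr,
\]
where $\Psi''$ is taken along $tY'$. The second coordinate of $Y+r(B-Y)$ is at least $(1-r)\eps t^{8/9}$. By \eqref{eq:fine}, the integral is therefore at most $\frac43Mt^2/(\eps t^{8/9})$. We bound $-\Psi(B)$ by Lemma \ref{lm:vertex}, with slope zero and $\theta=\eps t^{-1/3}\le1$. The result is
\[
G'(t)\le\frac\omega9\,t^{-7/9}+\frac{mM\eps^3}{648}\,t^{-5/9}+\frac{4M}{3\eps}\,t^{-8/9}.
\]
Integrating over $[\eps^3,1]$ and adding \eqref{eq:G0}, we obtain
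\begin{equation}\label{eq:G1}
G(1)\le-\Big(\frac12-\eps\Big)\omega+\Big(\frac23+\frac1{288}\Big)mM\eps^3+\frac{12(1-\eps^{1/3})}{\eps}M .
\end{equation}

3) \emph{The final value.} We have $G(1)=\Psi(1-\eps,\eps)=\Psi_{\check\phi}(0,\eps)$. Lemma \ref{lm:vertex}, applied to $\check\phi$ with $b=\eps$ and $\theta=4\eps$, gives
\[
G(1)\ge\phi(\one)+\frac{\eps\ell}2-\frac{\omega'}4-\frac12mM\eps^3 .
\]
Together with \eqref{eq:G1} and $\frac12-\eps\ge\frac14$, this yields
\[
\phi(\one)+\frac{\eps\ell}2\le\frac{\omega'-\omega}4+\Big[\frac{12(1-\eps^{1/3})}\eps+\frac65m\eps^3\Big]M .
\]
If $81<m\le256$, take $\eps=1/4$. The bracket is then at most $24+4.8$, while $(1-\eps)\rho\ge31.5$. If $m>256$, take $\eps=m^{-1/4}$. The bracket is then at most $\big(12(1-\eps)+\frac65\big)m^{1/4}\le(1-\eps)\rho$.
\end{proof}

The following auxiliary estimate is needed only for the convergence of the iterates. It is proved in the Appendix.

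\begin{lemma}\label{lm:geo}
For every $n\ge1$ and $\eta\in(0,1]$ there is $C_{n,\eta}<\infty$ such that, for all $N$ and all $z_0,\dots,z_N\in\R^n$,
\[
\sum_{j=1}^N\dist\big(z_j,\conv\{z_0,\dots,z_{j-1}\}\big)\le\eta\sum_{j=1}^N\|z_j-z_{j-1}\|+C_{n,\eta}\diam\{z_0,\dots,z_N\}.
\]
\end{lemma}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof}
Put $d_k=x_{k+1}-x_k$, $s_k=\|d_k\|$, $P=Q_d+cI$ and $\tilde h=h+\sum_ig^i$. For $v\in\R^n$, let $v^{[i]}\in\R^n$ agree with $v$ in block $i$ and vanish elsewhere.

\subsubsection{A Lyapunov function}
Adding the local problems in \eqref{eq:alg}, we see that $d_k$ minimizes over $v\in X-x_k$ the function
\begin{equation}\label{eq:model}
\sum_i\big(f(x_k+v^{[i]})-f(x_k)\big)+c\|v\|^2=(2Qx_k+q)^\top v+v^\top Pv+\sum_i\big(\tilde h(x_k+v^{[i]})-\tilde h(x_k)\big).
\end{equation}
In a convex problem, a minimizer remains optimal when a differentiable term is replaced by its linearization at that minimizer. Hence $d_k$ also minimizes over $X-x_k$ the function
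\[
W_k(v)=p_k^\top v+\sum_i\big(\tilde h(x_k+v^{[i]})-\tilde h(x_k)\big),\qquad p_k=2Qx_k+q+2Pd_k .
\]
Let $\omega_k=-W_k(d_k)$, which is non-negative because $W_k(0)=0$. With $\eps$ from Proposition \ref{pr:key}, define
\[
V_k=f(x_k)-\frac{\omega_k}4-\frac\eps2\,d_k^\top Pd_k .
\]

Since $X$ is a product of convex sets, the function
\[
\phi(z)=\tilde h\Big(x_k+\sum_iz_id_k^{[i]}\Big)+\sum_iz_i\,p_k^\top d_k^{[i]}
\]
is defined on $[0,1]^m$. By Assumption \ref{as:cpl} it is $M$-coupled, with $\mu_i=2\kappa\|d_k^i\|^2$ and $M=2\kappa s_k^2$. Furthermore,
\[
u_\phi(t)=W_k(td_k),\qquad u_{\check\phi}(t)=W_{k+1}(-td_k)+\ell t,\qquad\ell=(p_{k+1}-p_k)^\top d_k .
\]
Thus \eqref{eq:hyp} holds with $\omega=\omega_k$ and $\omega'=\omega_{k+1}$. Direct computation gives
\begin{align*}
\phi(\one)-\phi(0)&=f(x_{k+1})-f(x_k)+d_k^\top(2P-Q)d_k,\\
\ell/2&=-d_k^\top(2P-Q)d_k+(d_k+d_{k+1})^\top Pd_k .
\end{align*}
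As $P\succeq0$, the last term is at least $\frac12(d_k^\top Pd_k-d_{k+1}^\top Pd_{k+1})$. Substituting in \eqref{eq:key}, we find
\[
V_{k+1}-V_k\le-(1-\eps)\big(d_k^\top(2P-Q)d_k-2\rho\kappa s_k^2\big).
\]
Now $2P-Q=2cI-(Q_z-Q_d)\succeq2(\gamma+\rho\kappa)I$ and $2(1-\eps)\ge1$, so
\begin{equation}\label{eq:dec}
V_{k+1}\le V_k-\gamma s_k^2,\qquad k\ge0 .
\end{equation}

\subsubsection{Comparison with the objective}
Let $f_0=f-\sum_ig^i$, and let $\nabla^i$ denote the gradient with respect to block $i$. For $k\ge1$ define $w_k\in\R^n$ by
\[
w_k^i=\nabla^if_0(x_k)-\nabla^if_0(x_k^i,x_{k-1}^{-i})-2c\,d_{k-1}^i .
\]
Adding the optimality conditions for $x_k^1,\dots,x_k^m$ to the gradient inequality for $f_0$ at $x_k$ gives
\begin{equation}\label{eq:sub}
f(x_k)-f(z)\le w_k^\top(x_k-z)\qquad\text{for all }z\in X .
\end{equation}
Testing Assumption \ref{as:cpl} on vectors supported on two blocks shows that every off diagonal block of $\nabla^2h$ has norm at most $2\kappa$. The contribution of $h$ to $w_k$ therefore has norm at most $2m\kappa s_{k-1}$. The quadratic part contributes $2Q_zd_{k-1}$. Hence
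\begin{equation}\label{eq:w}
\|w_k\|\le Ks_{k-1}.
\end{equation}
The value of \eqref{eq:model} at $d_k$ is $-\omega_k-d_k^\top Pd_k$. Applying \eqref{eq:sub} at the points $x_k+d_k^{[i]}$ and summing, we get $\omega_k+d_k^\top Pd_k\le-w_k^\top d_k\le Ks_{k-1}s_k$. Consequently,
\begin{equation}\label{eq:cmp}
0\le f(x_k)-V_k\le Ks_{k-1}s_k,\qquad c\,s_k\le Ks_{k-1},\qquad k\ge1 .
\end{equation}

\subsubsection{Convergence of the values}
By \eqref{eq:cmp} the sequence $V_k$ is bounded below, so $s_k\to0$ by \eqref{eq:dec}. Let $r_k=\dist(x_k,X^\star)\le D$. From \eqref{eq:sub} and \eqref{eq:w}, $f(x_k)-f^\star\le Ks_{k-1}r_k\to0$. By compactness $r_k\to0$, and by \eqref{eq:cmp} the sequence $\Delta_k=V_k-f^\star$ decreases to zero.

We have $\Delta_k\le Ks_{k-1}r_k$, so \eqref{eq:dec} gives $\Delta_k^2\le(K^2r_k^2/\gamma)(\Delta_{k-1}-\Delta_k)$. As long as $\Delta_k>0$, it follows that
\[
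\frac1{\Delta_k}-\frac1{\Delta_{k-1}}\ge\frac1{K^2r_k^2/\gamma+\Delta_k}\ge\frac1{K(1+K/\gamma)Dr_k}.
\]
Summing yields $\Delta_k\le K(1+K/\gamma)D^2/k$ and, because $r_k\to0$, also $k\Delta_k\to0$. Since $\gamma s_j^2\le\Delta_j$ for every $j$, \eqref{eq:cmp} gives $f(x_{k+1})-f^\star\le(1+K/\gamma)\Delta_k$. Both rate statements follow.

\subsubsection{Convergence of the iterates}
If some $s_k$ vanishes, the sequence is constant from then on. Suppose that none does. By \eqref{eq:dec} and \eqref{eq:cmp},
\begin{equation}\label{eq:gap}
f(x_k)-f(x_l)\ge\gamma\sum_{i=k}^{l-1}s_i^2-\frac{K^2}c\,s_{l-1}^2,\qquad1\le k\le l .
\end{equation}
For $j\ge0$ let
\[
\theta_j=2^{-j}D,\qquad k_j=\min\{k\ge1:s_{k-1}\le\theta_j\},\qquad z_j=x_{k_j},\qquad\ell_j=\sum_{i=k_j}^{k_{j+1}-1}s_i .
\]
Then $k_0=1$, the indices $k_j$ are non-decreasing, and $k_j\to\infty$. Every term of $\ell_j$ exceeds $\theta_{j+1}$, except the last, which is at most $\theta_{j+1}$. The squares of these terms therefore add up to at least $\theta_{j+1}(\ell_j-\theta_{j+1})$.

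Fix $N>j$. By \eqref{eq:gap} and convexity, every $z\in\conv\{z_{j+1},\dots,z_N\}$ satisfies
\[
f(z_j)-f(z)\ge\gamma\theta_{j+1}\ell_j-(\gamma+K^2/c)\,\theta_{j+1}^2 .
\]
By \eqref{eq:sub} and \eqref{eq:w}, the left side is at most $2K\theta_{j+1}\|z_j-z\|$. Hence
\[
\gamma\ell_j\le2K\dist\big(z_j,\conv\{z_{j+1},\dots,z_N\}\big)+(\gamma+K^2/c)\,\theta_{j+1}.
\]
Sum over $j<N$ and apply Lemma \ref{lm:geo} to $z_N,\dots,z_0$, with $\eta=\min\{1,\gamma/(4K)\}$. Since $\|z_{j+1}-z_j\|\le\ell_j$, we obtain
\[
\frac\gamma2\sum_{j<N}\ell_j\le\big(2KC_{n,\eta}+\gamma+K^2/c\big)D .
\]
Letting $N\to\infty$ shows that $\sum_ks_k<\infty$. So $x_k$ converges, and its limit lies in $X^\star$ because $r_k\to0$. \hfill$\square$

\subsection{Optimality of the dependence on the number of agents}\label{sec:sharp}
Both terms in \eqref{eq:cond} are needed, and they are needed simultaneously.

\begin{thm}\label{th:low}
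There are absolute constants $c_0>0$ and $m_0$ with the following property. For all $m\ge m_0$, $\lambda\ge0$ and $\kappa\ge0$, there is a problem $\mathcal P$ on $X=[-1,1]^m$ that satisfies Assumptions \ref{as:cvx} and \ref{as:cpl}, has $\lambda^{\max}_{Q_z-Q_d}=\lambda$, and is such that, whenever
\[
0<c\le\tfrac12\lambda+c_0\,m^{1/4}\kappa,
\]
the iteration \eqref{eq:alg} started at $-\one$ alternates between the non-optimal points $-\one$ and $\one$. In this problem $g^i=0$, the function $h$ is convex and $C^\infty$ on $\R^m$, and the bound of Assumption \ref{as:cpl} holds on all of $\R^m$.
\end{thm}

The cycle comes from the following observation.

\begin{lemma}\label{lm:cycle}
Let $m\ge3$, $\lambda\ge0$, $X^i=[-1,1]$, $g^i=0$, $q=0$ and $Q=\frac\lambda{m-2}\one\one^\top$, so that $\lambda^{\max}_{Q_z-Q_d}=\lambda$. Let $h$ be even, convex and differentiable, with $\partial_ih(2e_i-\one)=-\beta$ for all $i$. If $0<c\le\lambda/2+\beta/4$, then \eqref{eq:alg} exchanges $-\one$ and $\one$, and neither point is optimal.
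\end{lemma}
\begin{proof}
For $x_k=-\one$, the local objective of agent $i$ is strictly convex, and its derivative at $z^i=1$ is $-2\lambda-\beta+4c\le0$. Thus $x_{k+1}=\one$. The reverse step follows because $f$ is even. Neither point is fixed, so neither is optimal.
\end{proof}

It thus suffices to find $h$ with $\beta$ of order one and $\kappa$ of order $m^{-1/4}$. This is done in the Appendix. There, two hidden variables describe a window on the real line, and only the agents inside the window reinforce each other's moves. Whenever this interaction is active, the window holds a fraction $O(m^{-1/4})$ of the agents, so the coupling is weak. At the vertex $-\one$, however, the window contains the point $1$, and every agent finds it profitable to move there.

\section{Extension to two-sided coupling bounds}\label{sec:two}
Like the condition in \cite{DMP}, Assumption \ref{as:cpl} bounds the spectrum from above only. It permits eigenvalues of $R_z(x)$ as low as $-(m-1)\kappa$. If these are excluded, the dependence on $m$ becomes logarithmic.

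\begin{thm}\label{th:log}
Let Assumption \ref{as:cvx} hold, and let $\|R_z(x)\|\le\kappa$ for all $x\in X$. If $c>0$ and
\begin{equation}\label{eq:condlog}
c>\tfrac12\lambda^{\max}_{Q_z-Q_d}+\tfrac12\lceil\log_2m\rceil\,\kappa,
\end{equation}
then the conclusions of Theorem \ref{th:main} hold, with $\gamma$ equal to the difference between the two sides of \eqref{eq:condlog}. Conversely, for all $m\ge7$ and $\lambda,\kappa\ge0$ there is such a problem, with $\lambda^{\max}_{Q_z-Q_d}=\lambda$, on which \eqref{eq:alg} has a cycle of two non-optimal points whenever
\[
0<c\le\tfrac12\lambda+\tfrac18\ln(4m/25)\,\kappa .
\]
\end{thm}
\begin{proof}
Take $\phi$ as in Section \ref{sec:proof}, and write $\one_S=\sum_{i\in S}e_i$. For disjoint sets of agents $S$ and $T$, integrating the mixed derivatives over a square gives
\[
\phi(\one_{S\cup T})-\phi(\one_S)-\phi(\one_T)+\phi(0)\le2\kappa\Big\|\sum_{i\in S}d_k^{[i]}\Big\|\,\Big\|\sum_{i\in T}d_k^{[i]}\Big\|\le\kappa\sum_{i\in S\cup T}\|d_k^i\|^2 .
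\]
Sum this over the internal nodes of a binary tree of depth $\lceil\log_2m\rceil$ whose leaves are the agents. We obtain $\phi(\one)-\phi(0)\le-\omega_k+\lceil\log_2m\rceil\kappa s_k^2$. This implies \eqref{eq:key} with $\eps=0$ and $\rho=\frac12\lceil\log_2m\rceil$, and the rest of Section \ref{sec:proof} applies unchanged.

For the converse, let $\varphi'(t)=\ln(1+t)$ and $t_\pm=\|x\pm\one\|^2$ for $x\in\R^m$, and define the even function
\[
h_1(x)=\varphi(t_+)+\varphi(t_-)-\ln(4m)\|x\|^2 .
\]
Then
\[
\tfrac12\nabla^2h_1(x)=\ln\frac{(1+t_+)(1+t_-)}{4m}\,I+2\sum_\pm\frac{(x\pm\one)(x\pm\one)^\top}{1+t_\pm}.
\]
We have $(1+t_+)(1+t_-)\ge(\sqrt{t_+}+\sqrt{t_-})^2\ge4m$, so $h_1$ is convex. The second term and its diagonal part both lie between $0$ and $4I$, so its off diagonal part has norm at most $4$. Finally, $\partial_ih_1(2e_i-\one)=4\ln5-2\ln(4m)=-2\ln(4m/25)$. Apply Lemma \ref{lm:cycle} to $h=\kappa h_1/4$.
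\end{proof}

\section{Optimal charging of electric vehicles}\label{sec:ev}
In the charging problem of \cite{DMP}, vehicle $i$ selects rates $x^i(t)$, $t=0,\dots,T$, from a polytope $X^i$. The price coefficients are $p(t)\in[0,\bar p]$, and the background demand is $d(t)$. Suppose that the operator also wishes to protect the vehicle whose battery suffers most. Let the wear of battery $i$ be a convex $C^2$ function $J_i(x^i)$ with $\|\nabla J_i\|\le G$ on $X^i$, and add a soft maximum to the electricity cost:
\[
f(x)=\frac1m\sum_{t=0}^Tp(t)\Big(d(t)+\sum_{i=1}^mx^i(t)\Big)^2+h(x),\qquad h(x)=\ln\sum_{i=1}^me^{J_i(x^i)} .
\]

Here $Q_z-Q_d=\frac1m(\one\one^\top-2I)\otimes\diag(p)$. The Hessian of $h$ is a block diagonal matrix minus $yy^\top$, where $y^i=e^{J_i-h}\nabla J_i$. Since $\|y\|\le G$, we have $\|R_z(x)\|\le G^2/2$. By Theorem \ref{th:log}, the charging profiles converge to an optimal one if
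\[
c>\frac{m-2}{2m}\,\bar p+\frac14\lceil\log_2m\rceil\,G^2 .
\]

This condition does not involve $\nabla^2J_i$. If the wear curves are smoothed piecewise linear functions, it stays the same as the smoothing is reduced, whereas the bound $L/4$ tends to infinity. For $G=0$, $m=100$ and $\bar p=0.15$, it reduces to the splitting condition $c>0.0735$. This agrees with Table II of \cite{DMP}, which reports failure at $c=0.05$ and convergence at $c=0.075$.

\section{Concluding remarks}\label{sec:conc}
For a convex cost, the regularization coefficient of the Jacobi algorithm can be chosen from the off diagonal part of the Hessian alone. Compared with the quadratic case, the price is a factor of order $m^{1/4}$ when only the largest eigenvalue is bounded, and of order $\log m$ when the norm is bounded. Both orders are optimal.

The numerical constants are not optimized, and Theorem \ref{th:low} is informative only for large $m$. When the full Hessian is of moderate size, the condition $c>L/4$ may be the less demanding one. The exact thresholds for each fixed $m$ remain to be found.

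\appendix

\subsubsection*{Proof of Theorem \ref{th:low}}
Put $A=m^{1/4}$ and assume $A\ge20$. All constants in the $O(\cdot)$ notation are absolute.

1) \emph{Construction.} By mollifying $\min\{u,1\}$, fix a concave $C^\infty$ function $\psi$ with $\psi(u)=u$ for $u\le1/2$ and $\psi(u)=1$ for $u\ge2$. Then $0\le\psi'\le1$ and $\psi(u)\le\min\{u,1\}$. The function $\chi(u)=\psi(u)-u\psi'(u)$ equals $0$ for $u\le1/2$ and $1$ for $u\ge2$. Since $\chi'=-u\psi''\ge-\psi''/2$,
\begin{equation}\label{eq:chi}
\tfrac12\big(1-\psi'(u)\big)\le\chi(u)\le1 .
\end{equation}
Let $\zeta(u)=2(u-\psi(u))$ and, for $\theta>0$,
\[
\Gamma(v,\theta)=\zeta(v-20\theta)+\zeta(-v-20\theta).
\]
This function is convex, non-negative and even in $v$, and it has bounded second derivatives. At most one of its two terms is non-zero, so its partial derivatives satisfy $|\Gamma_v|\le2$ and $-40\le\Gamma_\theta\le0$. It vanishes in a neighborhood of every point with $|v|\le20\theta$.

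For $x\in\R^m$, $\theta>0$ and $\tau\in\R$, define
\begin{gather*}
u_i^\pm=\frac{1\mp(x^i-\tau/A)}\theta,\qquad a^\pm=\frac1m\sum_i\theta\,\psi(u_i^\pm),\qquad v=5\Big(\frac1m\sum_ix^i+a^+-a^-\Big)+\tau,\\
F(x,\theta,\tau)=-A(a^++a^-)+\Gamma(v,\theta)+(A+60)\theta-\frac{\ln\theta}A+\frac{\tau^2}2,\\
h_0(x)=m\min_{\theta>0,\ \tau\in\R}F(x,\theta,\tau).
\end{gather*}

2) \emph{Convexity and smoothness.} The functions $a^\pm$ are averages of perspectives of $\psi$ composed with affine maps, so they are concave in $(x,\theta,\tau)$. If $a^\pm$ are regarded as free variables, then $-A(a^++a^-)+\Gamma(v,\theta)$ is jointly convex. It is non-increasing in $a^+$ and $a^-$, because $5|\Gamma_v|\le A$. The composition is therefore convex. Hence $F$ is convex, and its Hessian with respect to $y=(\theta,\tau)$ satisfies
\begin{equation}\label{eq:Fyy}
F_{yy}\succeq\diag\big(1/(A\theta^2),\,1\big).
\end{equation}
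Since $a^++a^-\le2$ and $\Gamma\ge0$, the last three terms of $F$ ensure that the minimum is attained. By \eqref{eq:Fyy} and the implicit function theorem, the minimizer is unique and depends smoothly on $x$. Thus $h_0$ is convex and $C^\infty$. It is even, because $F(-x,\theta,-\tau)=F(x,\theta,\tau)$.

Write
\[
\pi^\pm=\frac1m\sum_i\psi'(u_i^\pm),\qquad\chi^\pm=\frac1m\sum_i\chi(u_i^\pm),\qquad\xi_i=1-\psi'(u_i^+)-\psi'(u_i^-).
\]
Then
\begin{equation}\label{eq:Fx}
mF_{x^i}=A\big(\psi'(u_i^+)-\psi'(u_i^-)\big)+5\Gamma_v\xi_i ,
\end{equation}
and the minimizer is characterized by $F_\tau=F_\theta=0$, that is,
\begin{align}
\tau&=\pi^+-\pi^--\Gamma_v\Big(1+\frac5A(\pi^++\pi^-)\Big),\label{eq:tau}\\
A(\chi^++\chi^--1)+\frac1{A\theta}&=60+\Gamma_\theta+5\Gamma_v(\chi^+-\chi^-).\label{eq:theta}
\end{align}

3) \emph{The coupling bound.} Fix $x\in\R^m$ and evaluate all quantities at the minimizer. By \eqref{eq:tau}, $|\tau|\le4$. The right side of \eqref{eq:theta} is at most $70$. We distinguish two cases.

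Suppose $\theta\ge1/2$. The function
\[
t\mapsto\big[t+\theta\psi((1-t)/\theta)\big]-\theta\psi((1+t)/\theta)
\]
is odd. For $t\ge0$ the bracket lies in $[0,1]$ and the subtracted term in $[0,\theta]$, so the function is bounded in modulus by $2\theta$. Averaging over $t=x^i-\tau/A$ gives $|v|\le10\theta+(1+5/A)|\tau|\le10\theta+5\le20\theta$. Hence all derivatives of $\Gamma$ vanish at $(v,\theta)$.

Suppose $\theta<1/2$. Then $u_i^++u_i^-=2/\theta>4$, so the larger of $u_i^\pm$ exceeds $2$. Call the smaller one $u_i$. Then $\xi_i=1-\psi'(u_i)\in[0,1]$ and, by \eqref{eq:chi},
\[
\chi(u_i^+)+\chi(u_i^-)-1=\chi(u_i)\ge\xi_i/2\ge\xi_i^2/2 .
\]
So \eqref{eq:theta} gives $\|\xi\|^2/m\le140/A$ and $1/(A\theta)\le70$.

In both cases,
\begin{equation}\label{eq:both}
\Gamma_{vv}\|\xi\|^2/m=O(1/A),\qquad1/(A\theta)\le70 .
\end{equation}
The Schur complement formula for the Hessian of a partial minimum, together with \eqref{eq:Fx}, gives
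\[
\nabla^2h_0=(\text{a diagonal matrix})+\frac{25}m\Gamma_{vv}\,\xi\xi^\top-N,\qquad N=mF_{xy}F_{yy}^{-1}F_{yx}\succeq0 .
\]
Since $\Gamma_{vv}\ge0$, it follows that
\begin{equation}\label{eq:off}
(\nabla^2h_0)_z\preceq\frac{25}m\Gamma_{vv}\,\xi\xi^\top+N_d .
\end{equation}

To bound $N_d$, we differentiate \eqref{eq:Fx} with respect to $\theta$ and $\tau$. The function $\psi''$ has compact support, so by \eqref{eq:both},
\[
\partial_\theta\psi'(u_i^\pm)=-\frac{u_i^\pm\psi''(u_i^\pm)}\theta=O(1/\theta),\qquad\partial_\tau\psi'(u_i^\pm)=\pm\frac{\psi''(u_i^\pm)}{A\theta}=O(1).
\]
The total derivatives of $\Gamma_v(v,\theta)$ with respect to $\theta$ and $\tau$ are $O(1)$, and they vanish unless $\theta<1/2$. Hence $mF_{x^i\theta}=O(A/\theta)$ and $mF_{x^i\tau}=O(A)$. By \eqref{eq:Fyy},
\[
N_{ii}\le\frac1m\Big(A\theta^2\,(mF_{x^i\theta})^2+(mF_{x^i\tau})^2\Big)=O(A^3/m)=O(1/A).
\]
With \eqref{eq:both} and \eqref{eq:off}, this shows that $\frac12(\nabla^2h_0)_z\preceq(C/A)I$ on $\R^m$, for an absolute constant $C$.

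4) \emph{The cycle.} Let $x=2e_i-\one$, and define $\tau$ and $\theta$ by
\[
\tau=1+\frac1m+\frac{10}A\Big(1-\frac1m\Big),\qquad\frac1{A\theta}=10+\frac{10-A}m .
\]
As $m\to\infty$, we have $\tau\to1$ and $A\theta\to1/10$. Therefore $u_i^+=\tau/(A\theta)\to10$ and $u_i^-\to\infty$, while for $j\ne i$ we have $u_j^-=-\tau/(A\theta)\to-10$ and $u_j^+\to\infty$. Also $a^\pm\to0$, so $v\to-4$. For all large $m$ we thus have, exactly,
\[
\pi^+=0,\quad\pi^-=1-\frac1m,\quad\chi^+=1,\quad\chi^-=\frac1m,\quad\Gamma_v=-2,\quad\Gamma_\theta=-40,\quad\psi'(u_i^\pm)=0 .
\]
These values satisfy \eqref{eq:tau} and \eqref{eq:theta}, so $(\theta,\tau)$ is the minimizer. By \eqref{eq:Fx}, $\partial_ih_0(2e_i-\one)=-10$.

The function $h=(\kappa A/C)\,h_0$ satisfies Assumption \ref{as:cpl} on $\R^m$. Lemma \ref{lm:cycle} applies with $\beta=10\kappa A/C$, and proves the theorem with $c_0=5/(2C)$. \hfill$\square$

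\subsubsection*{Proof of Lemma \ref{lm:geo}}
Let $z:[0,T]\to\R^n$ parametrize the polygonal line through $z_0,\dots,z_N$ by arc length; we may assume $T>0$. For $u$ in the closed unit ball $\mathbb B$, put $H_t(u)=\max_{s\le t}u^\top z(s)$. For an interval $I=[a,b]\subseteq[0,T]$, define
\[
E(I)=\max_{u\in\mathbb B}\big(H_b(u)-H_a(u)\big),\qquad U(I)=\{u\in\mathbb B:H_t(u)=u^\top z(t)\text{ for some }t\in I\}.
\]
Both increase with $I$. The set $U(I)$ contains $0$ and every $u\in\mathbb B$ with $H_b(u)>H_a(u)$.

The curve $t\mapsto H_t$ is $1$-Lipschitz in the supremum norm on $\mathbb B$. Let $\Lambda(I)\le|I|$ be its length on $I$. This length is the limit of the sums of $E$ over the dyadic partitions of $I$. By separation, the $j$-th distance in the lemma is at most the value of $E$ on the $j$-th edge of the line. So the left side of the lemma is at most $\Lambda([0,T])$.

\emph{Claim.} For $r\in\{0,\dots,n\}$ and $\eta\in(0,1]$ there is $\delta=\delta_r(\eta)\in(0,\eta]$, independent of the curve, with the following property. If $E(I)\le\delta|I|$ and $U(I)$ lies within distance $\delta$ of an $r$-dimensional subspace $W$, then $\Lambda(I)\le\eta|I|$.

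The case $r=n$ implies the lemma with $C_{n,\eta}=1/\delta$. Indeed, either $E([0,T])\le\delta T$ and the claim applies, or $\Lambda([0,T])\le T<E([0,T])/\delta\le\diam\{z_0,\dots,z_N\}/\delta$.

We prove the claim by induction on $r$. For $r=0$ take $\delta=\eta$. If $J\subseteq I$ and $E(J)>0$, a vector attaining $E(J)$ lies in $U(I)$ and so has norm at most $\eta$. Hence $E(J)\le\eta|J|$ for all $J\subseteq I$, as required.

Let $r\ge1$, put $\sigma=\frac12\delta_{r-1}(\eta/3)$, and let $\delta\le\sigma$ be fixed below. Select the maximal dyadic subintervals $J$ of $I=[a,b]$ with $E(J)>\sigma|J|$. They have disjoint interiors, and $I$ is not one of them. Comparison with the parent interval gives $E(J)\le2\sigma|J|$. Every dyadic interval $J'$ that is not contained in a selected one has $E(J')\le\sigma|J'|$, so
\begin{equation}\label{eq:split}
\Lambda(I)\le\sigma|I|+\sum_{J\text{ selected}}\Lambda(J).
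\end{equation}
Call a selected $J$ \emph{thin} if $U(J)$ lies within $2\sigma$ of a subspace of dimension $r-1$, and \emph{thick} otherwise. For thin $J$, the induction hypothesis gives $\Lambda(J)\le\eta|J|/3$. By \eqref{eq:split}, it remains to show that the thick intervals have total length at most $\eta|I|/3$.

Let $\Pi$ be the orthogonal projection onto $W$, and let $J=[a',b']$ be thick. For every proper subspace of $W$, some point of $\Pi U(J)$ is at distance more than $2\sigma-\delta\ge\sigma$ from it. Choosing $r$ such points successively, we find in $\conv\Pi U(J)$ a simplex with vertex $0$ and $r$-dimensional volume at least $\sigma^r/r!$.

Since $J$ is selected, there are $u_J\in U(J)$ and $t_J\in J$ with $u_J^\top z(t_J)-H_{a'}(u_J)>\sigma|J|$. The function $u\mapsto u^\top z(t_J)-H_{a'}(u)$ is concave, and it is at least $-|J|$ on $U(J)$. Therefore
\begin{equation}\label{eq:gain}
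u^\top z(t_J)-H_{a'}(u)\ge\frac{\sigma|J|}2\qquad\text{for all }u\in S_J:=\Big(1-\frac\sigma4\Big)u_J+\frac\sigma4\conv U(J).
\end{equation}
The set $S_J\subseteq\mathbb B$ lies within $\delta$ of $W$, and $\Pi S_J$ has volume at least $(\sigma^2/4)^r/r!$.

Suppose that a point $w$ belongs to $\Pi S_J$ for the thick intervals $J_1,\dots,J_p$, listed from left to right. Choose $u_l\in S_{J_l}$ with $\Pi u_l=w$, and put $t_l=t_{J_l}$. Then $\|u_l-u_1\|\le2\delta$, and \eqref{eq:gain} gives
\[
u_1^\top z(t_1)-H_a(u_1)\ge\frac{\sigma|J_1|}2,\qquad u_1^\top\big(z(t_l)-z(t_{l-1})\big)\ge\frac{\sigma|J_l|}2-2\delta(t_l-t_{l-1})\quad(l\ge2).
\]
The left sides add up to at most $E(I)\le\delta|I|$. Hence $\sum_l|J_l|\le6\delta|I|/\sigma$. Integrating over $w\in W\cap\mathbb B$, a set of volume at most $2^r$, we conclude that
\[
\sum_{J\text{ thick}}|J|\le6\,r!\,8^r\sigma^{-2r-1}\delta\,|I| .
\]
For small enough $\delta$, depending only on $r$ and $\eta$, this is at most $\eta|I|/3$. \hfill$\square$

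\end{document}
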